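\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Quantum States of Up to Nearly Quadratic Stabilizer Rank\\ Are Not Pseudorandom Against Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

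\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that distinguishes $n$-qubit states of stabilizer rank at most $k$ from Haar-random states in time $n^{O(\log k)}$, for all $2\le k\le cn^2/\log^2 n$, where $c>0$ is a constant. The best previous running time was $\poly(n)\,2^{O(\sqrt{k\log k})}$. The algorithm rests on a structural result: every state of stabilizer rank $k$ has weight at least $\frac1{4k}$ on a single stabilizer code with $O(\sqrt k\log k)$ logical qubits. This weight is optimal up to the factor $4$.

Consequently, pseudorandom states that are secure against time $n^{O(\log n)}$ need stabilizer rank $\Omega(n^2/\log^2 n)$, even approximately. Only a polylogarithmic bound was known. For security against polynomial time, a second algorithm raises the known bound from $\log^{2-o(1)}n$ to $\log^{5/2-o(1)}n$.
\end{abstract}

\section{Introduction}

The \emph{stabilizer rank} $\chi(\ket\psi)$ of a pure state is the least number of stabilizer states whose span contains it \cite{BSS16}. It governs the cost of a leading family of classical simulation algorithms, which follow each term of a decomposition separately \cite{BBC19}. Two related measures are the \emph{stabilizer extent}, which charges for the size of the coefficients instead of their number, and the \emph{stabilizer fidelity} $F_0(\ket\psi)$, the largest squared overlap with a stabilizer state.

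One expects that a state which is simple by any of these measures cannot be \emph{pseudorandom} in the sense of Ji, Liu, and Song \cite{JLS18}. Grewal, Iyer, Kretschmer, and Liang \cite{GIKL23} proved this for fidelity and extent: a state with $F_0\ge 1/k$ can be told apart from a Haar-random state in time $O(nk^{12})$. They left the case of rank open, and observed that an inequality $F_0^{-1}\le\chi^{O(1)}$ would settle it.

The obstacle is cancellation. The coefficients in a short decomposition can be enormous, so the state need not resemble any of its terms. Mehraban and Tahmasbi \cite{MT25} showed that $F_0$ is nevertheless bounded below by a function of the rank $k$. Kalra and Sinha \cite{KS26} obtained $2^{-O(k\log k)}$, Dutt \cite{Dut26} obtained $2^{-O(k)}$, and Sinha and Lovitz \cite{SL26} obtained $2^{-O(\sqrt{k\log k})}$. The last bound gives a distinguisher with running time $\poly(n)\,2^{O(\sqrt{k\log k})}$. In polynomial time it reaches rank $O(\log^2 n/\log\log n)$, and in quasi-polynomial time it still reaches only polylogarithmic rank. Exponential rank lower bounds have recently been proved for tensor powers of magic states \cite{LZ26,LR26}, but they use the structure of those particular states and do not give a test for unknown states.

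Our main result replaces the dependence $2^{\widetilde O(\sqrt k)}$ by a quasi-polynomial one.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
There is a constant $c>0$ such that, for $2\le k\le cn^2/\log^2 n$, states of stabilizer rank at most $k$ can be distinguished from Haar-random $n$-qubit states with $n^{O(\log k)}$ copies and time.
\end{theorem}

The algorithm uses only two-copy Bell measurements and Gaussian elimination. It also handles states that merely have inverse-polynomial fidelity with a low-rank state, which gives the following.

\begin{corollary}[Informal version of Corollary~\ref{cor:prs}(i)]\label{cor:intro}
Pseudorandom $n$-qubit states that are secure against time $n^{O(\log n)}$ have approximate stabilizer rank $\Omega(n^2/\log^2 n)$.
\end{corollary}

At this level of security, the bound that follows from \cite{SL26} is $\log^{4-o(1)}n$. The terms of the decomposition may also contain magic themselves. For a small constant $c>0$, the same algorithm rules out arbitrary superpositions of $cn/\log n$ states that are each prepared with $cn$ $T$-gates. For a single such state, a polynomial-time distinguisher was given in \cite{GIKL24}.

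A variant of the algorithm runs in time linear in $n$ and improves the bound for ordinary, polynomially secure ensembles.

\begin{theorem}[Informal version of Theorem~\ref{thm:linear} and Corollary~\ref{cor:prs}(ii)]\label{thm:intro2}
For $k\le\sqrt n$, states of stabilizer rank at most $k$ can be distinguished from Haar-random in time $n\cdot 2^{\widetilde O(k^{2/5})}$. Hence pseudorandom states that are secure against polynomial time have stabilizer rank at least $\log^{5/2-o(1)}n$.
\end{theorem}

We do not prove the inequality $F_0^{-1}\le\chi^{O(1)}$, and we do not rule out pseudorandom states of arbitrary polynomial rank. Appendix~\ref{app:layer} derives from \cite{LR26} a quasi-polynomial version of the inequality for states prepared with one layer of $T$-gates. The main text does not depend on \cite{LR26}.

\subsection{Main Ideas}

Our key lemma says that the inequality proposed in \cite{GIKL23} holds with exponent one if stabilizer states are replaced by moderately small stabilizer codes.

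\begin{lemma}[Informal version of Lemma~\ref{lem:main}]\label{lem:intro}
If $\ket\psi$ has stabilizer rank $k\ge2$, then some stabilizer code with $O(\sqrt k\log k)$ logical qubits has a projector $\Pi$ satisfying
\[
\braket{\psi|\Pi|\psi}\ge\frac1{4k}.
\]
\end{lemma}

The proof starts from a dichotomy of Sinha and Lovitz \cite{SL26}. Either the terms split into nearly orthogonal clusters that each fit in a small code, or some small code contains about $\sqrt k$ terms. In the first case, cancellation is confined to single clusters and does no harm. In the second case, they annihilate those terms by projecting onto the $-1$ eigenspace of a random stabilizer of the code, and then recurse. Each of the $\sqrt k$ rounds loses a factor of two, and each random choice leads to different codes.

We avoid both losses. In each round we take $O(\log k)$ random stabilizers and discard only the eigenspaces that the unwanted terms occupy. Unless we have already found a code of large weight, this discards very little of $\ket\psi$. We also arrange that the stabilizers chosen in all rounds commute. The discarded weights then add up instead of compounding, and the unwanted terms vanish exactly, however large their coefficients are. What remains is spread over $2^{\widetilde O(\sqrt k)}$ joint eigenspaces, but we never select one of them. If signs are ignored when clustering, the clusters are the same in every eigenspace, and the pieces can be reassembled inside at most $k$ slightly larger codes.

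It remains to detect the code. The agnostic learners of \cite{CGYZ25,ADGG26} take time exponential in the number of logical qubits, which would bring back the factor $2^{\widetilde O(\sqrt k)}$. We use instead that Bell samples from $\ket\psi$ land, with probability $\Omega(1/k^2)$, in an affine subspace of $\F_2^{2n}$ of dimension at most $3n/2$. Following Chen, De, and Vijayaraghavan \cite{CDV21}, we map each sample to the vector of its monomials of degree at most $d$. The image of the subspace then spans only a $2^{-\Omega(d)}$ fraction of the dimensions. For $d=O(\log k)$, this forces a linear dependency well before one appears for a Haar-random state.

For Theorem~\ref{thm:intro2}, we first compress each sample to its symplectic products with $\poly(k)$ other samples. The subspace survives this compression because the symplectic form has low rank on it.

\section{Preliminaries}

Logarithms are in base $2$, and $\binom N{\le d}=\sum_{i\le d}\binom Ni$. Kets denote unit vectors, while $u$ and $v$ denote vectors of any length. The \emph{fidelity} of $\ket\psi$ with $v\neq0$ is $\abs{\braket{\psi|v}}^2/\norm v^2$.

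\subsection{Stabilizer Codes and Stabilizer Complexity Measures}

For $x=(p,q)\in\F_2^{2n}$, let $W_x$ be the element of $\{I,X,Y,Z\}^{\otimes n}$ proportional to $X^pZ^q$. The symplectic form is defined by $W_xW_y=(-1)^{[x,y]}W_yW_x$, and $M^\perp$ denotes the symplectic complement of a subspace $M$. We call $M$ \emph{isotropic} if $M\subseteq M^\perp$.

For isotropic $M$, the operators $W_z$ with $z\in M$ commute. We call their joint eigenspaces the \emph{sectors} of $M$. Each sector is a stabilizer code with
\[
\kappa(M):=n-\dim M
\]
logical qubits, and every stabilizer code is a sector. The projector onto a sector is $\Ex_{z\in M}[\sigma(z)W_z]$, where $\sigma(z)=\pm1$ is the eigenvalue of $W_z$ on it. If $M'\subseteq M$, then each sector of $M'$ is an orthogonal sum of sectors of $M$.

\begin{definition}[code fidelity]
For $\nu\ge0$, let $F_\nu(\ket\psi)$ be the maximum of $\braket{\psi|\Pi|\psi}$ over projectors $\Pi$ onto stabilizer codes with at most $\nu$ logical qubits.
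\end{definition}

Thus $F_0$ is the stabilizer fidelity. Every code has an orthonormal basis of stabilizer states, so $F_0\ge2^{-\nu}F_\nu$.

\begin{definition}[$(k,t)$-sum]
A \emph{$(k,t)$-sum} is a sum of at most $k$ vectors, each of which lies in some stabilizer code with at most $t$ logical qubits.
\end{definition}

The $(k,0)$-sums are the vectors of stabilizer rank at most $k$. A $T$-gate preserves at least half of the Pauli stabilizers of any state. So any linear combination of $k$ states, each prepared by a Clifford circuit with at most $t$ $T$-gates, is a $(k,t)$-sum.

We need two standard facts about sectors.

\begin{claim}\label{cl:overlap}
If $\Pi$ and $\Pi'$ project onto sectors of $M$ and $M'$, then
\[
\norm{\Pi\Pi'}^2\le2^{\kappa(M)+\kappa(M')-\kappa(M\cap M')}.
\]
\end{claim}
\begin{proof}
Expanding both projectors gives $\norm{\Pi\Pi'}^2\le\tr(\Pi\Pi')\le2^n\abs{M\cap M'}/(\abs M\abs{M'})$.
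\end{proof}

\begin{claim}\label{cl:measure}
Let $M$ and $H$ be isotropic, and define $M^H:=(M\cap H^\perp)+H$. Then $M^H$ is isotropic and $\kappa(M^H)\le\kappa(M)$. Suppose that $u$ lies in a sector of $M$ and that $P$ projects onto a sector of $H$. Then $Pu$ lies in a sector of $M^H$, and each $W_z$ with $z\in M\cap H^\perp$ acts on $Pu$ by the same sign as on $u$.
\end{claim}
\begin{proof}
Isotropy is immediate. Every element of $M\cap H$ pairs trivially with $M$, so the pairing between $M$ and $H$ has rank at most $\dim H-\dim(M\cap H)$. Hence
\[
\dim M^H=\dim(M\cap H^\perp)+\dim H-\dim(M\cap H)\ge\dim M.
\]
The rest holds because $W_z$ commutes with $P$ for $z\in H^\perp$.
\end{proof}

\subsection{Low-Degree Polynomials}

For $x\in\F_2^N$, let $\phi_d(x)\in\F_2^{\binom N{\le d}}$ list the values at $x$ of all multilinear monomials of degree at most $d$, including the constant $1$. The rank of $\phi_d(A)$ is the dimension of the space of polynomial functions of degree at most $d$ on $A$. In particular, it equals $\binom L{\le d}$ when $A$ is an affine subspace of dimension $L$. No other set of that size has smaller rank.

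\begin{fact}[\cite{KeS05}; see also \cite{BHL12}]\label{fact:ks}
Let $J$ be an integer. If $A\subseteq\F_2^N$ and $\abs A\ge2^J$, then $\phi_d(A)$ has rank at least $\binom J{\le d}$.
\end{fact}

\subsection{Bell Sampling}

Let $\ket{W_x}=(W_x\otimes I)\,2^{-n/2}\sum_a\ket{a,a}$. These states form the Bell basis. Measuring $\ket\psi^{\otimes2}$ in this basis takes $O(n)$ time \cite{Mon17} and returns $x$ with probability
\[
\beta_\psi(x):=\abs{\braket{W_x|\psi^{\otimes2}}}^2.
\]

\begin{claim}\label{cl:bell}
If $\Pi$ projects onto a sector of $M$, then $\beta_\psi$ gives mass at least $\braket{\psi|\Pi|\psi}^2$ to some coset of $M^\perp$. This coset has dimension $n+\kappa(M)$.
\end{claim}
\begin{proof}
Write $W_z^{\mathsf T}=(-1)^{\epsilon(z)}W_z$. Then $(W_z\otimes W_z)\ket{W_x}=(-1)^{[z,x]+\epsilon(z)}\ket{W_x}$. So the space fixed by all $W_z\otimes W_z$ with $z\in M$ is spanned by the $\ket{W_x}$ such that $[z,x]=\epsilon(z)$ for all $z\in M$. This space contains the range of $\Pi\otimes\Pi$. Hence these $x$ form a coset of $M^\perp$, and it has the stated mass.
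\end{proof}

In Section~\ref{sec:linear} we also use the stabilizer fidelity test of \cite{GIKL23}.

\begin{fact}[{\cite[Lemma 3.1 and Theorem 4.1]{GIKL23}}]\label{fact:gikl}
For $n\ge33$ and $\frac54 2^{-n/12}\le f\le 1$, there is a test with running time $O(nf^{-12})$ that accepts with probability at least $0.9$ whenever $F_0(\ket\psi)\ge f$. It accepts with probability at most $0.1$ for all $\ket\psi$ outside a set of Haar measure at most $\exp(-2^{n/2-15})$.
\end{fact}

\section{Certificate of Low Stabilizer Rank}

Call $\ket\psi$ \emph{flat} if $\beta_\psi(x)\le2^{-2n+\lfloor n/6\rfloor}$ for every $x$. The following lemma gives the two properties that our algorithms separate.

\begin{lemma}\label{lem:main}
Suppose that $\ket\psi$ has fidelity at least $\gamma>0$ with a nonzero $(k,t)$-sum. Set
\[
\lambda=\lceil\log(2k/\gamma)\rceil,\qquad w=t+2\lambda,\qquad \nu=2w+3\sqrt{k\lambda w}.
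\]
Then
\[
F_\nu(\ket\psi)\ge\frac{\gamma}{4k}.
\]
When $t=0$, we have $\nu\le9\lambda\sqrt k$.

On the other hand, a Haar-random state is flat with probability $1-O(4^{-n})$.
\end{lemma}

\subsection{Clustering Without Signs}

The next lemma adapts the clustering procedure of \cite[Lemma 3.3]{SL26}. The difference is that our clusters depend only on the isotropic subspaces, and not on the sectors in which the terms lie.

\begin{lemma}\label{lem:cluster}
Let $(N_i)_{i\in\calL}$ be at most $k$ isotropic subspaces with $\kappa(N_i)\le t$, and let $w\ge t+2\log(2k)$. Write $N_A=\bigcap_{i\in A}N_i$. Then $\calL$ has a partition into \emph{clusters} with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every cluster $A$ satisfies $\kappa(N_A)\le w\abs A$.
\item For every integer $r\ge1$, each cluster of size at least $r$ has a subset $A$ with $\abs A\ge r$ and $\kappa(N_A)\le2rw$.
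\item Let $u_i$ be any vector in any sector of $N_i$, for each $i\in\calL$. Divide the nonzero $u_i$ into \emph{groups}, placing two of them together when they belong to the same cluster $A$ and lie in the same sector of $N_A$. Then the sums $v_1,v_2,\ldots$ of the groups satisfy
\[
\sum_j\norm{v_j}^2\le2\,\Bigl\lVert\sum_{i\in\calL}u_i\Bigr\rVert^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Start from singletons. While there are two clusters $A$ and $B$ with
\[
\kappa(N_{A\cup B})\le\kappa(N_A)+\kappa(N_B)+2\log(2k),
\]
merge them. By induction, every set $A$ formed along the way satisfies $\kappa(N_A)\le t\abs A+2(\abs A-1)\log(2k)$. This gives (a). For (b), take the first set of size at least $r$ formed inside the given cluster. Its size is at most $2r$.

For (c), different groups in the same cluster are orthogonal. Groups in different clusters satisfy $\abs{\braket{v_j|v_{j'}}}\le\norm{v_j}\norm{v_{j'}}/(2k)$, by Claim~\ref{cl:overlap} and the stopping rule. There are at most $k$ groups, so
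\[
\Bigl\lVert\sum_jv_j\Bigr\rVert^2\ge\sum_j\norm{v_j}^2-\frac1{2k}\Bigl(\sum_j\norm{v_j}\Bigr)^2\ge\frac12\sum_j\norm{v_j}^2.\qedhere
\]
\end{proof}

\subsection{Low-Stabilizer-Rank States}

We now prove the first part of Lemma~\ref{lem:main}. Let $v=\sum_iu_i$ be a unit vector with $\abs{\braket{\psi|v}}^2\ge\gamma$. Here there are at most $k$ terms, and each $u_i$ is a nonzero vector in a sector of an isotropic subspace $M_i$ with $\kappa(M_i)\le t$. Put $F=F_\nu(\ket\psi)$ and $r=\lceil\sqrt{k\lambda/w}\,\rceil$. Then
\begin{equation}\label{eq:budget}
2rw+\lambda k/r\le\nu.
\end{equation}
All codes used in the proof come from the following observation.

\begin{claim}\label{cl:code}
Let $H$ be isotropic with $\dim H\le\lambda k/r$. Let $N$ be a subspace with $H\subseteq N\subseteq M_i^H$ and $\kappa(N)\le2rw$. Let $\calC(i,N)$ be the sector of $M_i\cap N$ that contains $u_i$. Then $N=(M_i\cap N)+H$, and $\calC(i,N)$ has at most $\nu$ logical qubits.
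\end{claim}
\begin{proof}
Any $z\in N$ can be written as $y+h$ with $y\in M_i$ and $h\in H$. Since $H\subseteq N$, we have $y\in N$, which proves the identity. It follows that $\kappa(M_i\cap N)\le\kappa(N)+\dim H$, and this is at most $\nu$ by \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of the first part of Lemma~\ref{lem:main}]
We maintain an isotropic subspace $H$ and a set $\calL$ of \emph{live} indices. Initially $H=\{0\}$ and every index is live. Each round will retire at least $r$ indices and increase $\dim H$ by at most $\lambda$. Therefore $\dim H\le\lambda k/r$ throughout.

\medskip\noindent\emph{One round.}
Apply Lemma~\ref{lem:cluster} to the subspaces $N_i=M_i^H$ for $i\in\calL$. This is allowed by Claim~\ref{cl:measure}. If every cluster has fewer than $r$ elements, stop. Otherwise, part (b) gives a set $A\subseteq\calL$ with $\abs A\ge r$ such that $N:=N_A$ has $\kappa(N)\le2rw$. Note that $H\subseteq N\subseteq M_i^H$ for every $i\in A$.

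Draw $z_1,\ldots,z_\lambda$ independently and uniformly from $N$, and let $H'=H+\operatorname{span}(z_1,\ldots,z_\lambda)$. This subspace is isotropic because it lies in $N$. For $i\in A$, let $R_i$ be the projector onto the sector of $M_i\cap H'$ that contains $u_i$. We claim that
\begin{equation}\label{eq:round}
\Ex\braket{\psi|R_i|\psi}\le F+2^{-\lambda}.
\end{equation}

To see this, fix $i\in A$ and let $\Pi$ project onto $\calC(i,N)$. By Claim~\ref{cl:code}, we may generate $z_j$ as $y_j+h_j$, where the $y_j\in M_i\cap N$ and $h_j\in H$ are all independent and uniform. Then $y_j\in M_i\cap H'$. Let $g_j=\pm W_{y_j}$, with the sign chosen so that $g_ju_i=u_i$. We have $R_i\preceq\prod_j\frac{I+g_j}2$ and $\Ex g_j=\Pi$. By independence,
\[
\Ex R_i\preceq\Bigl(\frac{I+\Pi}2\Bigr)^{\lambda}=\Pi+2^{-\lambda}(I-\Pi).
\]
Claim~\ref{cl:code} also gives $\braket{\psi|\Pi|\psi}\le F$, which proves \eqref{eq:round}.

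Fix a choice of $z_1,\ldots,z_\lambda$ for which $\sum_{i\in A}\braket{\psi|R_i|\psi}\le\abs A(F+2^{-\lambda})$, and keep the resulting projectors $R_i$ for the rest of the proof. Replace $H$ by $H'$, retire the indices in $A$, and start the next round.

\medskip\noindent\emph{The retired terms.}
From now on, $H$ and $\calL$ have their final values, and $a$ is the number of retired indices. Each $R_i$ projects onto a sector of a subspace of $H$, so it is a sum of projectors onto sectors of $H$. In particular, the $R_i$ commute. Hence
\[
Q:=\prod_{i\text{ retired}}(I-R_i)=\sum_{P\in\mathcal P}P
\]
for some set $\mathcal P$ of projectors onto sectors of $H$. Since $R_iu_i=u_i$, we have $Pu_i=PQu_i=0$ for every retired $i$ and every $P\in\mathcal P$. Commutativity also gives $I-Q\preceq\sum_iR_i$, so
\begin{equation}\label{eq:retired}
\norm{(I-Q)\ket\psi}^2\le a(F+2^{-\lambda}).
\end{equation}

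\medskip\noindent\emph{The live terms.}
Consider the clustering at which the process stopped. For a live index $i$ in a cluster $A$, let $\calC_i=\calC(i,N_A)$. Since $\abs A<r$, Lemma~\ref{lem:cluster}(a) and Claim~\ref{cl:code} show that $\calC_i$ has at most $\nu$ logical qubits.

Fix $P\in\mathcal P$. Then $Pv=\sum_{i\in\calL}Pu_i$, and $Pu_i$ lies in a sector of $M_i^H$ by Claim~\ref{cl:measure}. Divide these vectors into groups as in Lemma~\ref{lem:cluster}(c), and choose one index $i$ from each group. Let $v_{P,i}$ be the sum of that group, and set $v_{P,i}=0$ for the live indices not chosen. Then
\[
Pv=\sum_{i\in\calL}v_{P,i},\qquad\sum_{i\in\calL}\norm{v_{P,i}}^2\le2\norm{Pv}^2.
\]

We check that $v_{P,i}\in\calC_i$. Suppose that $i$ was chosen and lies in the cluster $A$. The subspace $N_A$ is isotropic and contains $H$, so $M_i\cap N_A\subseteq M_i\cap H^\perp$. Claim~\ref{cl:measure} then shows that the nonzero vector $Pu_i$ lies in $\calC_i$. Therefore the whole sector of $N_A$ that contains $Pu_i$ lies in $\calC_i$, and this sector contains $v_{P,i}$.

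The code $\calC_i$ does not depend on $P$, so it contains $v_i:=\sum_{P\in\mathcal P}v_{P,i}$. The summands are orthogonal, because $v_{P,i}$ is in the range of $P$. Thus $Qv=\sum_{i\in\calL}v_i$ and $\sum_i\norm{v_i}^2\le2\norm{Qv}^2$. It follows that
\begin{equation}\label{eq:live}
\abs{\braket{\psi|Q|v}}\le\sqrt F\sum_{i\in\calL}\norm{v_i}\le\sqrt{2\abs{\calL}F}\,\norm{Qv}.
\end{equation}

\medskip\noindent\emph{Conclusion.}
By \eqref{eq:retired} and \eqref{eq:live},
\[
\sqrt\gamma\le\sqrt{a(F+2^{-\lambda})}\,\norm{(I-Q)v}+\sqrt{2\abs{\calL}F}\,\norm{Qv}.
\]
We have $\norm{(I-Q)v}^2+\norm{Qv}^2=1$ and $a+\abs{\calL}\le k$. So Cauchy--Schwarz gives
\[
\gamma\le a(F+2^{-\lambda})+2\abs{\calL}F\le2kF+\gamma/2,
\]
and $F\ge\gamma/(4k)$. Finally, when $t=0$ we have $\nu=4\lambda+3\lambda\sqrt{2k}\le9\lambda\sqrt k$.
\end{proof}

\subsection{Haar-Random States}

\begin{proof}[Proof of the second part of Lemma~\ref{lem:main}]
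For Haar-random $\ket\psi$, the average of $(\ket\psi\!\bra\psi)^{\otimes48}$ is the maximally mixed state on the symmetric subspace. That subspace has dimension at least $2^{48n}/48!$. Hence $\Ex[\beta_\psi(x)^{24}]\le48!\,2^{-48n}$ for every $x$. By Markov's inequality and a union bound over the $4^n$ values of $x$, the state fails to be flat with probability at most
\[
4^n\cdot48!\cdot2^{-24\lfloor n/6\rfloor}=O(4^{-n}).\qedhere
\]
\end{proof}

\section{Algorithms and Running Time Analysis}

We say that an algorithm \emph{distinguishes} a class of states from Haar-random if it accepts each state in the class with probability at least $2/3$, and accepts with probability at most $1/3$ for every state outside a set of Haar measure $O(4^{-n})$.

\subsection{A Quasi-Polynomial-Time Distinguisher}

Both of our algorithms use the following classical test, which is based on the lifting technique of \cite{CDV21}.

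\medskip
\begin{algorithm}[H]
\caption{Detecting a Heavy Affine Subspace}\label{alg:dep}
\DontPrintSemicolon
\KwIn{Samples from a distribution $\mu$ on $\F_2^N$, an integer $1\le b\le N/6$, and $\alpha\in(0,1]$}
Let $d=\lceil\frac Nb\log\frac{66}\alpha\rceil$ and $m=\bigl\lceil\frac{32}\alpha\binom{N-3b}{\le d}\bigr\rceil$.\;
Draw independent samples $x_1,\ldots,x_m\sim\mu$.\;
Accept if $\phi_d(x_1),\ldots,\phi_d(x_m)$ are linearly dependent over $\F_2$. Otherwise, reject.
\end{algorithm}

\begin{lemma}\label{lem:dep}
Suppose that $d\log N+6\le b$. Then Algorithm~\ref{alg:dep} uses $N^{O(d)}$ samples and time, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ gives mass at least $\alpha$ to an affine subspace of dimension at most $N-3b$, the algorithm accepts with probability at least $0.98$.
\item If $\mu(x)\le2^{b-N}$ for all $x$, it accepts with probability at most $0.02$.
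\end{enumerate}
\end{lemma}
\begin{proof}
Put $L=N-3b$, $J=N-2b$, and $D=\binom L{\le d}$. Since $d\le b\le L/3$, we have $D\le2\binom Ld$. Also, $(J/L)^d\ge(1+b/N)^d\ge2^{bd/N}\ge66/\alpha$. Therefore
\[
m\le\frac{66}\alpha\binom Ld\le\Bigl(\frac JL\Bigr)^d\binom Ld\le\binom Jd\le N^d.
\]
Gaussian elimination now gives the running time.

(a) The expected number of samples in the subspace is at least $32D$. By a Chernoff bound, more than $D$ of them land there with probability at least $1-e^{-4}$. Their images lie in a space of dimension at most $D$, so they are dependent.

(b) Fix $x_1,\ldots,x_{i-1}$. Their images span a space of dimension less than $m\le\binom J{\le d}$. By Fact~\ref{fact:ks}, fewer than $2^J$ points have their image in this space. So $\phi_d(x_i)$ lies in it with probability at most $2^{J+b-N}=2^{-b}$. A union bound over $i$ gives $N^d2^{-b}\le2^{-6}$.
\end{proof}

\begin{theorem}\label{thm:main}
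There is a constant $c>0$ such that the following holds. Let $n\ge2$, $k\ge1$, $t\ge0$, and $0<\gamma\le1$, and set $\lambda=\lceil\log(2k/\gamma)\rceil$. Suppose that
\[
t\le cn,\qquad\lambda\le\frac{cn}{\log n},\qquad k\lambda(t+\lambda)\le cn^2.
\]
Then the $n$-qubit states that have fidelity at least $\gamma$ with some $(k,t)$-sum can be distinguished from Haar-random using $n^{O(\lambda)}$ copies and time.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:dep} on Bell samples, with $N=2n$, $b=\lfloor n/6\rfloor$, and $\alpha=(\gamma/(4k))^2$. Since $\lambda\ge1$, the second hypothesis forces $n$ to be large when $c$ is small. So we may assume that $N/b\le13$. We also have $\log(66/\alpha)\le11\lambda$, and hence $d\le143\lambda$. For small enough $c$, this gives $d\log N+6\le b$. Thus Lemma~\ref{lem:dep} applies, and the cost is $n^{O(\lambda)}$.

Suppose that $\ket\psi$ is in the class. The parameter in Lemma~\ref{lem:main} satisfies $\nu\le6cn+3\sqrt{2c}\,n\le n/2$. By that lemma and Claim~\ref{cl:bell}, $\beta_\psi$ gives mass at least $\alpha$ to an affine subspace of dimension at most $3n/2\le N-3b$. So the algorithm accepts with probability at least $0.98$.

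If $\ket\psi$ is flat, then Lemma~\ref{lem:dep}(b) shows that it accepts with probability at most $0.02$. The second part of Lemma~\ref{lem:main} completes the proof.
\end{proof}

\subsection{A Distinguisher with Linear Dependence on $n$}\label{sec:linear}

To remove $n$ from the base of the exponent, we shorten the samples before lifting them.

\medskip
\begin{algorithm}[H]
\caption{Detecting a Small Code from Compressed Bell Samples}\label{alg:sketch}
\DontPrintSemicolon
\KwIn{Copies of $\ket\psi$, an integer $\nu\ge0$, and $\tau\in(0,1]$}
Let $\alpha=\tau^2$, $b=2\nu+\lceil C/\alpha^2\rceil$, and $s=\lceil8b/\alpha\rceil$, where $C$ is a large absolute constant.\;
Draw $y_1,\ldots,y_s\sim\beta_\psi$, and define $S(x)=([x,y_1],\ldots,[x,y_s])\in\F_2^s$.\;
Run Algorithm~\ref{alg:dep} with $N=s$ and these $b$ and $\alpha$, on samples $S(x)$ for fresh $x\sim\beta_\psi$.
\end{algorithm}

\begin{lemma}\label{lem:sketch}
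Suppose that $s\le n/2$. Then Algorithm~\ref{alg:sketch} runs in time $n\cdot s^{O(\tau^{-2}\log(2/\tau))}$. It accepts with probability at least $0.9$ if $F_\nu(\ket\psi)\ge\tau$, and with probability at most $0.1$ if $\ket\psi$ is flat.
\end{lemma}
\begin{proof}
We have $8b\le s\le9b/\alpha$, so $d=O(\alpha^{-1}\log(2/\alpha))$. Since $1/\alpha\le\sqrt b$, this gives $d\log s=O(\sqrt b\log^2b)$. As $b\ge C$, the hypothesis of Lemma~\ref{lem:dep} holds when $C$ is large, and the time bound follows.

Suppose that $F_\nu(\ket\psi)\ge\tau$. By Claim~\ref{cl:bell}, $\beta_\psi$ gives mass at least $\alpha$ to a coset $x_0+M^\perp$, where $M$ is isotropic and $\kappa(M)\le\nu$. Let $U=M^\perp+\operatorname{span}(x_0)$. Then $U^\perp\subseteq M\subseteq U$ and $\dim(U/U^\perp)\le2\nu+2\le b$. By a Chernoff bound, at least $4b$ of the $y_j$ lie in $U$, except with probability $e^{-b}$. For $x\in U$, the corresponding coordinates of $S(x)$ depend only on the class of $x$ in $U/U^\perp$. Therefore
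\[
\dim S(U)\le(s-4b)+b=s-3b,
\]
and Lemma~\ref{lem:dep}(a) applies.

Now suppose that $\ket\psi$ is flat, and let $\widehat\beta(y)=\sum_x\beta_\psi(x)(-1)^{[x,y]}$. Parseval's identity gives $\sum_y\widehat\beta(y)^2=4^n\sum_x\beta_\psi(x)^2\le2^{n/6}$. For nonzero $e\in\F_2^s$, the random vector $y_e=\sum_je_jy_j$ takes each value with probability at most $2^{-2n+n/6}$. Hence $\Ex[\widehat\beta(y_e)^2]\le2^{-5n/3}$, and
\[
\Ex\sum_{e\ne0}\abs{\widehat\beta(y_e)}\le2^{s-5n/6}\le2^{-n/3}.
\]
So the sum is at most $1$, except with probability $2^{-n/3}$. This probability is small because $n\ge2s\ge16C$. When the sum is at most $1$, Fourier inversion shows that $S(x)$ takes each value with probability at most $2^{1-s}$, and Lemma~\ref{lem:dep}(b) applies.
\end{proof}

\begin{theorem}\label{thm:linear}
Fix a constant $\gamma\in(0,1]$. For all sufficiently large $n$ and all $k\le\sqrt n$, the $n$-qubit states that have fidelity at least $\gamma$ with a vector of stabilizer rank at most $k$ can be distinguished from Haar-random in time
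\[
n\cdot2^{O(k^{2/5}\log^{6/5}(2k))}.
\]
\end{theorem}
\begin{proof}
Let $\ell=\log(2k)$ and $q=\min\{k,\lceil k^{4/5}\ell^{2/5}\rceil\}$. Let $v$ be a unit $(k,0)$-sum with $\abs{\braket{\psi|v}}^2\ge\gamma$. Lemma~\ref{lem:cluster} divides its terms into groups, whose sums $v_j$ satisfy $\sum_j\norm{v_j}^2\le2$. Each $v_j$ lies in a code with at most $\nu:=\lfloor2k\ell\rfloor$ logical qubits.

Call a group \emph{large} if it has more than $q$ terms, and \emph{small} otherwise. There are at most $k/q$ large groups. One of the two kinds contributes at least $\sqrt\gamma/2$ to $\sum_j\abs{\braket{\psi|v_j}}$.

If the large groups do, then Cauchy--Schwarz gives $\gamma/4\le2(k/q)F_\nu(\ket\psi)$. That is,
\[
F_\nu(\ket\psi)\ge\tau:=\frac{\gamma q}{8k}.
\]
If the small groups do, the same calculation shows that $\ket\psi$ has fidelity at least $\gamma/(8k)$ with the sum of one small group, which is a $(q,0)$-sum. Apply Lemma~\ref{lem:main} to this sum, followed by the inequality $F_0\ge2^{-\nu'}F_{\nu'}$. This gives
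\[
F_0(\ket\psi)\ge f,\qquad\text{where }f=2^{-O(\ell\sqrt q)}\text{ depends only on $k$ and $\gamma$}.
\]

Run Algorithm~\ref{alg:sketch} with parameters $\nu$ and $\tau$, run the test of Fact~\ref{fact:gikl} with parameter $f$, and accept if either accepts. We have $s=O(k^{7/5}\ell)$ and $\log(1/f)=O(k^{2/5}\ell^{6/5})$, so the hypotheses of both tests hold for large $n$. States in the class are accepted with probability at least $0.9$. States outside a set of Haar measure $O(4^{-n})$ are accepted with probability at most $0.2$. The two tests take time $n\cdot2^{O((k/q)^2\ell^2)}$ and $n\cdot2^{O(\ell\sqrt q)}$, and both exponents are $O(k^{2/5}\ell^{6/5})$.
\end{proof}

\subsection{Consequences for Pseudorandom States}

A keyed ensemble of $n$-qubit states is \emph{pseudorandom against time $T$} if no algorithm running in time $T(n)$ has non-negligible advantage in telling copies of a random member from copies of a Haar-random state \cite{JLS18}.

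\begin{corollary}\label{cor:prs}
There is a constant $c'>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that an ensemble is pseudorandom against time $n^{O(\log n)}$. Then only a negligible fraction of its keys give a state with fidelity at least $1/n$ with a vector of stabilizer rank at most $c'n^2/\log^2n$. The same is true with $(k,t)$-sums, for $k\le c'n/\log n$ and $t\le c'n$, in place of these vectors.
\item Suppose that an ensemble is pseudorandom against polynomial time, and fix constants $K,\gamma>0$. Then only a negligible fraction of its keys give a state with fidelity at least $\gamma$ with a vector of stabilizer rank at most $K\log^{5/2}n/(\log\log n)^3$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), we have $\lambda\le4\log n$ for large $n$. So Theorem~\ref{thm:main} applies when $c'$ is small enough, and its algorithm runs in time $n^{O(\log n)}$. In (ii), the algorithm of Theorem~\ref{thm:linear} runs in polynomial time.

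In either case, repeat the algorithm $n$ times and take the majority. A Haar-random state is then accepted with probability $2^{-\Omega(n)}$. If a fraction $p$ of the keys are as described, then a random member of the ensemble is accepted with probability at least $p-2^{-\Omega(n)}$. Hence $p$ is negligible.
\end{proof}

\section{Open Problems}

Lemma~\ref{lem:main} says nothing once $k\ge n^2$, because the code may then be the whole space. Its weight cannot be improved by more than a constant factor (Appendix~\ref{app:tight}), but we know no reason why $\sqrt k$ logical qubits should be needed.

\begin{question}
Does every state of stabilizer rank $k$ have weight $1/\poly(k)$ on a stabilizer code with $k^{o(1)}$ logical qubits?
\end{question}

This is weaker than the inequality $F_0^{-1}\le\chi^{O(1)}$. By Lemma~\ref{lem:dep}, a positive answer would still extend Theorem~\ref{thm:intro} to every polynomial rank.

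The other gap is the running time. The test of \cite{GIKL23} detects inverse-polynomial weight on a code in polynomial time when the code has $O(\log n)$ logical qubits.

\begin{question}
For some $\varepsilon>0$, can states with $F_{n^\varepsilon}\ge1/n$ be distinguished from Haar-random in polynomial time?
\end{question}

If so, Lemma~\ref{lem:main} would show that all pseudorandom states have stabilizer rank $n^{\Omega(1)}$.

\appendix

\section{Rank and Fidelity for One Layer of $T$-Gates}\label{app:layer}

For states of $T$-depth one, rank and stabilizer fidelity are quasi-polynomially related, with no restriction on the rank. The proof uses two outside results.
\begin{enumerate}[label=(\arabic*)]
\item If a vector of stabilizer rank $k$ has fidelity $\gamma$ with $(\mathrm{CCZ}\ket{+}^{\otimes3})^{\otimes s}$, then $\gamma\le k\,2^{-0.0136s}$ \cite[Theorem 1]{LR26}. This recent theorem itself relies on results in tensor geometry cited there.
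\item If $f:\F_2^m\to\mathbb C$ has modulus one, then $\ket f:=2^{-m/2}\sum_xf(x)\ket x$ has stabilizer fidelity at least $c\norm f_{U^3}^C$, for absolute constants $c,C>0$ \cite{ABD24,BDH25,MT25}. Here $\norm\cdot_{U^3}$ is the Gowers norm.
\end{enumerate}

\begin{theorem}
Let $\ket\psi=C_2(T^{\otimes t}\otimes I)C_1\ket{0^n}$, where $C_1$ and $C_2$ are Clifford circuits. If $\ket\psi$ has fidelity at least $\gamma$ with a vector of stabilizer rank at most $k$, then $F_0(\ket\psi)\ge2^{-O(\log^2(2k/\gamma))}$.
\end{theorem}
\begin{proof}
Let $\omega=e^{i\pi/4}$. Up to a diagonal Clifford unitary, $C_1\ket{0^n}$ is the uniform superposition over an affine subspace. Hence $\ket\psi$ is Clifford-equivalent to $\ket f\ket{0^{n-m}}$ with $f=\omega^{\ell_1+\cdots+\ell_t}$, where the $\ell_j:\F_2^m\to\{0,1\}$ are affine and are added as integers. Complementing an $\ell_j$ changes the state by a diagonal Clifford unitary, so we take the $\ell_j$ to be linear. After projecting onto $\ket{0^{n-m}}$, it suffices to treat $\ket f$.

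The third multiplicative derivative of $f$ is $(-1)^B$, where
\[
B(a,b,c)=\sum_j\ell_j(a)\ell_j(b)\ell_j(c)\bmod2.
\]
So $\norm f_{U^3}^8=\Ex(-1)^{B(a,b,c)}$. Note that $B(a,a,b)=B(a,b,b)$ is bilinear, and that $B(a,a,a)$ is linear.

Choose a longest list of triples $(a_i,b_i,c_i)_{i\le s}$ such that $B(a_i,b_i,c_i)=1$ for each $i$, and $B$ vanishes on every other multiset of three listed vectors. These $3s$ vectors are linearly independent.

Call a further triple $(a,b,c)$ \emph{compatible} if it meets all the vanishing conditions needed to extend the list. If we choose $a$, $b$, and $c$ in this order, these conditions are at most $3(9s^2+1)+3(3s+1)\le27(s+1)^2$ homogeneous linear equations, each in the vector chosen last. Each condition involves at most two of the three vectors, so the indicator of compatibility has the form $g_1(a,b)g_2(a,c)g_3(b,c)$. By maximality, $B(a,b,c)=0$ on every compatible triple. Three applications of Cauchy--Schwarz now give
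\[
2^{-27(s+1)^2}\le\Ex\bigl[(-1)^{B}g_1g_2g_3\bigr]\le\bigl(\Ex(-1)^B\bigr)^{1/8}=\norm f_{U^3}.
\]

It remains to bound $s$. For bits $x_i$, we have
\[
\bigoplus_ix_i\equiv\sum_ix_i-2\sum_{i<j}x_ix_j+4\sum_{i<j<l}x_ix_jx_l\pmod8.
\]
It follows that, on each coset of the span of the list, $\ket f$ restricts to $s$ copies of the CCZ state, up to a Clifford unitary and a scalar. Restricting to a coset does not increase stabilizer rank. Applying (1) on each coset, and Cauchy--Schwarz across cosets, gives $\gamma\le k\,2^{-0.0136s}$. Thus $s=O(\log(2k/\gamma))$, and (2) completes the proof.
\end{proof}

\section{Tightness of the Weight Bound}\label{app:tight}

The weight $1/(4k)$ in Lemma~\ref{lem:intro} is optimal up to the factor $4$, even if much larger codes are allowed.

\begin{claim}
For $k\le2^{n/10}$, there is an $n$-qubit state of stabilizer rank at most $k$ with $F_{n/2}\le(1+o(1))/k$ as $n\to\infty$.
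\end{claim}
\begin{proof}
Take stabilizer states $\ket{\varphi_1},\ldots,\ket{\varphi_k}$ from $k$ different mutually unbiased stabilizer bases. Their isotropic subspaces $M_i$ intersect pairwise in $\{0\}$, and their sum $v$ has $\norm v^2\ge k(1-k2^{-n/2})$.

Let $\Pi$ project onto a sector of $M$, where $\dim M\ge n/2$. Expanding $\Pi$ gives $\norm{\Pi\ket{\varphi_i}}^2\le\abs{M\cap M_i}/\abs M$. At most one index $i$ has $\dim(M\cap M_i)>\frac12\dim M$. Hence $\norm{\Pi v}\le1+k2^{-n/8}=1+o(1)$, and $v/\norm v$ is the required state.
\end{proof}

\end{document}
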